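# TILT STABILITY IN NONLINEAR PROGRAMMING VIA EXPONENTIAL RESCALING OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich and Outrata proved that a stationary point of a $C^2$ nonlinear program with inequality constraints is a tilt-stable local minimizer if the Strong Second-Order Sufficient Condition holds together with the Mangasarian–Fromovitz and Constant Rank Constraint Qualifications. We give a short elementary proof, which does not need the constant rank assumption. An exponential rescaling of the constraints makes the Lagrangian strongly convex near the reference point, and the conclusion follows from the gradient inequality. We also prove directly their characterization of tilt-stable local minimizers by strong metric regularity, under the first qualification, and their second-order necessary condition, under both.

*Keywords:* nonlinear programming, tilt stability, second-order conditions, exponential Lagrangian

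*Classification:* 90C30, 90C31, 49J52

## 1. INTRODUCTION

A local minimizer is *tilt-stable*, in the terminology of Poliquin and Rockafellar [16], if it remains locally unique and moves in a Lipschitzian way when a small linear term is added to the objective. For nonlinear programs one would like to recognize this property from the derivatives of the data, even when the Lagrange multiplier is not unique.

Mordukhovich and Outrata [15, Theorem 3.5] showed that the *Strong Second-Order Sufficient Condition* (SSOSC) guarantees tilt stability of a stationary point under the *Mangasarian–Fromovitz Constraint Qualification* (MFCQ) and the *Constant Rank Constraint Qualification* (CRCQ). We regard this result, stated in coderivative form in [15, Theorem 3.3], as the main theorem of their paper. One of its two proofs combines the generalized Hessian criterion of [16] with a second-order chain rule and a calmness theorem for constraint systems. The other relies on a sensitivity theorem of Ralph and Dempe [18].

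Later work weakened the assumptions; see Mordukhovich and Nghia [14], Gfrerer and Mordukhovich [10], and Chieu, Hien and Nghia [4]. In particular, [4] replaces both qualifications by metric subregularity. These proofs rest on an abstract second-order characterization of tilt stability for prox-regular functions and on formulas for generalized derivatives of the normal cone mapping. Sufficiency of SSOSC under MFCQ also follows from a recent theorem of Benko and Rockafellar [1, Theorem 1.1], together with the identification of SSOSC with strong variational sufficiency in [19]. That route is the closest to ours in spirit, since it exploits hidden convexity, but it passes through the theory of variational convexity.

Our proof uses only the Karush–Kuhn–Tucker (KKT) theorem, compactness, and the gradient inequality for a smooth convex function. We replace each constraint $q_i\le0$ by
$$\frac{e^{cq_i}-1}{c}\le 0.$$
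This changes neither the feasible set nor the multipliers of any tilted problem. Under MFCQ and SSOSC, however, a single large $c$ makes the new Lagrangian strongly convex on a fixed ball for all the multipliers that can occur.

The ingredients are classical. The rescaled Lagrangian is that of the exponential method of multipliers [2, 17]. The local convexifying effect of such transformations is known (see, e.g., [13]) and comes from the Finsler–Debreu argument [7]. Uniform quadratic growth and its links with strong second-order conditions and tilt stability are treated in [3, Chapter 5]; see also Kojima [12] on stability under MFCQ and SSOSC. Adding two growth inequalities to obtain a Lipschitz estimate is standard [9, Proposition 2.2]. Our contribution is the short proof obtained by combining these ingredients. The statements themselves are not new.

Section 2 fixes the notation and records one standard lemma. Section 3 begins with the proof of the main theorem. It then gives direct proofs of the two companion results [15, Theorems 3.2 and 3.4], on which the main proof does not depend. Section 4 contains two examples, and Section 5 has some final comments.

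## 2. BASIC DEFINITIONS AND PRELIMINARIES

Consider the program
$$\text{minimize } f_0(x)\quad\text{subject to}\quad x\in\Gamma:=\{x\in\mathbb R^n\mid q_i(x)\le0,\ i=1,\dots,s\},\tag{2.1}$$
where $f_0$ and $q=(q_1,\dots,q_s)$ are $C^2$ around $\bar x\in\Gamma$. Let $B_\rho$ be the closed ball of radius $\rho$ centered at $\bar x$. All radii are small enough for the data to be $C^2$ around $B_\rho$, so the sets
$$M_\rho(p):=\operatorname{argmin}\{f_0(x)-\langle p,x\rangle\mid x\in\Gamma\cap B_\rho\},\qquad p\in\mathbb R^n,$$
are nonempty.

**Definition 2.1. (tilt stability)** The point $\bar x$ is a *tilt-stable local minimizer* of (2.1) if, for some $\rho>0$, we have $M_\rho(0)=\{\bar x\}$ and $M_\rho$ is single-valued and Lipschitz continuous near $0$.

If this holds for one radius, it holds for every smaller one, because $M_\rho(p)\to\bar x$ as $p\to0$. Constraints inactive at $\bar x$ do not affect $\Gamma$ near $\bar x$ and have zero multipliers there. We discard them and assume from now on that $q(\bar x)=0$.

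Let $\mathcal L(x,\lambda):=f_0(x)+\langle\lambda,q(x)\rangle$. We call $(x,\lambda,p)$ a *KKT triple* if
$$\nabla_x\mathcal L(x,\lambda)=p,\qquad x\in\Gamma,\qquad\lambda\ge0,\qquad\lambda_iq_i(x)=0\ \text{ for all }i,\tag{2.2}$$
and we put
$$\Psi(x):=\{p\mid (x,\lambda,p)\text{ is a KKT triple for some }\lambda\},\qquad \Lambda:=\{\lambda\mid(\bar x,\lambda,0)\text{ is a KKT triple}\}.$$
Thus $\Psi(x)=\nabla f_0(x)+\nabla q(x)^TN_{\mathbb R^s_-}(q(x))$, as in [15]. The point $\bar x$ is *stationary* if $\Lambda\ne\emptyset$. The three conditions at $\bar x$ read as follows.

- **MFCQ:** if $\lambda\ge0$ and $\nabla q(\bar x)^T\lambda=0$, then $\lambda=0$.
- **CRCQ:** for each $J\subset\{1,\dots,s\}$, the rank of $\{\nabla q_i(x)\mid i\in J\}$ is constant near $\bar x$.
- **SSOSC:** for every $\lambda\in\Lambda$,
$$\langle w,\nabla^2_{xx}\mathcal L(\bar x,\lambda)w\rangle>0\quad\text{if } w\ne0\text{ and }\langle\nabla q_i(\bar x),w\rangle=0\text{ for all } i\text{ with }\lambda_i>0.\tag{2.3}$$

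We use the KKT theorem in its usual form: a local minimizer at which MFCQ holds admits a Lagrange multiplier.

**Lemma 2.2. (multipliers under MFCQ)** Let MFCQ hold at $\bar x$. Then $\Lambda$ is compact. Moreover, given an open set $W\supset\Lambda$, the following hold for all sufficiently small $\rho>0$:

(a) If $x\in M_\rho(p)$ and $\|x-\bar x\|<\rho$, then $p\in\Psi(x)$.

(b) Every KKT triple with $x\in B_\rho$ and $\|p\|\le\rho$ has $\lambda\in W$.

*Proof.* By MFCQ and compactness of $\{\lambda\ge0\mid\|\lambda\|=1\}$, there is $\gamma>0$ such that $\|\lambda\|\le\gamma\|\nabla q(x)^T\lambda\|$ for all $\lambda\ge0$ and all $x$ near $\bar x$. Hence MFCQ holds at nearby feasible points, and the KKT theorem gives (a). For KKT triples the same estimate reads $\|\lambda\|\le\gamma\|p-\nabla f_0(x)\|$. So the closed set $\Lambda$ is bounded, and the multipliers stay bounded as $(x,p)\to(\bar x,0)$. Their cluster points lie in $\Lambda$ by (2.2), which gives (b). □

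The remaining definitions are needed only for the companion results and for the coderivative formulations.

**Definition 2.3. (strong metric regularity)** The mapping $\Psi$ is *strongly metrically regular* at $(\bar x,0)$ if there are neighborhoods $U$ of $\bar x$ and $V$ of $0$ and a Lipschitz mapping $\vartheta\colon V\to U$ such that $\vartheta(0)=\bar x$ and $\Psi^{-1}(p)\cap U=\{\vartheta(p)\}$ for all $p\in V$.

The *critical cone* is
$$\mathcal K:=\{w\mid\nabla q(\bar x)w\le0,\ \langle\nabla f_0(\bar x),w\rangle=0\}.$$
Under MFCQ it equals $T_\Gamma(\bar x)\cap\{\nabla f_0(\bar x)\}^\perp$, where $T$ denotes the tangent cone.

A vector $\eta$ is a *regular normal* to a set $G$ at $\xi\in G$ if $\langle\eta,\xi'-\xi\rangle\le o(\|\xi'-\xi\|)$ for $\xi'\in G$. Let $N_P$ be the normal cone mapping of a convex set $P$. Its *coderivative* is defined as follows: $z\in D^*N_P(a,b)(u)$ if $(z,-u)$ is a limit of regular normals to $\operatorname{gph}N_P$ at points converging to $(a,b)$.

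## 3. SUFFICIENT AND NECESSARY CONDITIONS FOR TILT STABILITY

We begin with the main theorem.

**Theorem 3.1. (tilt stability from SSOSC under MFCQ)** Let $\bar x$ be a stationary point of (2.1) at which MFCQ and SSOSC hold. Then $\bar x$ is a tilt-stable local minimizer. Moreover, there are $\rho,\sigma>0$ such that
$$f_0(y)\ge f_0(x)+\langle p,y-x\rangle+\frac\sigma2\|y-x\|^2\quad\text{for all }x,y\in\Gamma\cap B_\rho,\ p\in\Psi(x),\ \|p\|\le\rho.\tag{3.1}$$

*Proof.* **Step 1: convexification.** For $c>0$ put
$$\mathcal L_c(x,\lambda):=f_0(x)+\sum_{i=1}^s\lambda_i\,\frac{e^{cq_i(x)}-1}{c}.$$
Since $q(\bar x)=0$, we have
$$\langle w,\nabla^2_{xx}\mathcal L_c(\bar x,\lambda)w\rangle=\langle w,\nabla^2_{xx}\mathcal L(\bar x,\lambda)w\rangle+c\sum_{i=1}^s\lambda_i\langle\nabla q_i(\bar x),w\rangle^2.\tag{3.2}$$
At each point $(\lambda,w)$ of the compact set $\Lambda\times\{\|w\|=1\}$, this is positive for large $c$: either the last sum is positive, or it vanishes and (2.3) applies. The relatively open subsets on which (3.2) is positive increase with $c$, so one $c$ serves the whole set. Fix it. By continuity and compactness there are $\sigma,\rho>0$ and an open set $W\supset\Lambda$ such that
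$$\nabla^2_{xx}\mathcal L_c(x,\lambda)\succeq\sigma I\quad\text{for all }(x,\lambda)\in B_\rho\times W.$$
Decrease $\rho$ so that Lemma 2.2 applies.

**Step 2: the gradient inequality.** Let $(x,\lambda,p)$ be a KKT triple with $x\in B_\rho$ and $\|p\|\le\rho$. Then $\lambda\in W$. For each $i$ we have $\lambda_i=0$ or $q_i(x)=0$, so $\mathcal L_c(x,\lambda)=f_0(x)$ and $\nabla_x\mathcal L_c(x,\lambda)=p$. For $y\in\Gamma\cap B_\rho$, feasibility and strong convexity give
$$f_0(y)\ \ge\ \mathcal L_c(y,\lambda)\ \ge\ f_0(x)+\langle p,y-x\rangle+\frac\sigma2\|y-x\|^2.\tag{3.3}$$
This is (3.1).

**Step 3: the Lipschitz estimate.** Adding (3.1) for two admissible pairs $(x,p)$ and $(x',p')$ yields
$$\sigma\|x-x'\|^2\le\langle p-p',x-x'\rangle,\quad\text{and hence}\quad\|x-x'\|\le\sigma^{-1}\|p-p'\|.\tag{3.4}$$
Let $\|p\|<\min\{\rho,\sigma\rho/2\}$ and $x\in M_\rho(p)$. By (3.1) for the pair $(\bar x,0)$ and by minimality of $x$,
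$$\frac\sigma2\|x-\bar x\|^2\le f_0(x)-f_0(\bar x)\le\langle p,x-\bar x\rangle.$$
Thus $\|x-\bar x\|\le2\|p\|/\sigma<\rho$. It follows that $M_\rho(0)=\{\bar x\}$ and, by Lemma 2.2(a), that $p\in\Psi(x)$. Now (3.4) shows that $M_\rho$ is single-valued and Lipschitz near $0$ with constant $1/\sigma$. □

**Remark 3.2. (two variants of Theorem 3.1)**

(i) Equality constraints $h_j(x)=0$ of class $C^2$ may be included, with the usual forms of MFCQ and SSOSC. Add the terms $\mu_jh_j+\frac c2h_j^2$ to $\mathcal L_c$. On the feasible set they vanish and have gradients $\mu_j\nabla h_j$, and they contribute the extra terms $c\langle\nabla h_j(\bar x),w\rangle^2$ to (3.2). The proofs of Lemma 2.2 and Theorem 3.1 then apply to the multipliers $(\lambda,\mu)$, with $\mu$ unrestricted in sign.

(ii) For (2.1), MFCQ may be replaced by metric subregularity, that is, by $\operatorname{dist}(x,\Gamma)\le\gamma\sum_i\max\{q_i(x),0\}$ near $\bar x$. This recovers the result of [4] mentioned above. Indeed, a local minimizer over $\Gamma$ of an $\ell$-Lipschitz function $g$ is an unconstrained local minimizer of $g+\ell\operatorname{dist}(\cdot,\Gamma)$ [6, Proposition 2.4.3]. Hence, for a fixed large $R$, all local minimizers near $\bar x$ of the tilted programs with $\|p\|\le1$ locally minimize $f_0-\langle p,\cdot\rangle+R\sum_i\max\{q_i,0\}$. They therefore have multipliers in $[0,R]^s$. Enlarge $R$ so that this box meets $\Lambda$, and admit only such multipliers in (2.2). Then Lemma 2.2 holds, and the proof of tilt stability is unchanged.

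The next result contains [15, Theorem 3.2]. Its counterparts for general functions are in [9, 14, 16]. The use of the convex conjugate comes from that line of work, and the auxiliary minimization below is a proximal step.

**Theorem 3.3. (tilt stability, growth, and strong metric regularity under MFCQ)** Let $\bar x$ be a local minimizer of (2.1) satisfying MFCQ. The following are equivalent:

(i) $\bar x$ is tilt-stable.

(ii) Condition (3.1) holds for some $\rho,\sigma>0$.

(iii) $\Psi$ is strongly metrically regular at $(\bar x,0)$.

*Proof.* By the KKT theorem, $0\in\Psi(\bar x)$.

(ii)⇒(iii). Decrease $\rho$ so that Lemma 2.2(a) applies. Step 3 above uses only this and (3.1). It shows that, for small $p$, the set $\Psi^{-1}(p)\cap B_\rho$ contains $M_\rho(p)\neq\emptyset$. By (3.4) this set is a singleton depending on $p$ in a Lipschitzian way.

(iii)⇒(i). Take $U$ and $\vartheta$ from Definition 2.3. Choose $\rho$ such that $B_{2\rho}\subset U$, $\bar x\in M_{2\rho}(0)$, and Lemma 2.2(a) holds for the radii $\rho$ and $2\rho$. Each $x\in M_\rho(0)$ lies in $M_{2\rho}(0)\cap\operatorname{int}B_{2\rho}$, so $x=\vartheta(0)=\bar x$. As $p\to0$, all cluster points of elements of $M_\rho(p)$ lie in $M_\rho(0)=\{\bar x\}$. Hence $M_\rho(p)\subset\operatorname{int}B_\rho$ for small $p$, and Lemma 2.2(a) gives $M_\rho(p)=\{\vartheta(p)\}$.

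(i)⇒(ii). Take $\rho$ in Definition 2.1 so small that Lemma 2.2(b) holds with a bounded set $W$. Write $M_\rho(v)=\{m(v)\}$, where $m$ is Lipschitz with constant $\kappa>0$ on an open ball $V$ centered at $0$. The function
$$\varphi(v):=\max\{\langle v,y\rangle-f_0(y)\mid y\in\Gamma\cap B_\rho\}$$
is continuous on $\mathbb R^n$. On $V$ we have $\nabla\varphi=m$, because
$$\langle v'-v,m(v)\rangle\le\varphi(v')-\varphi(v)\le\langle v'-v,m(v')\rangle.$$

Let $p\in\Psi(x)$ with $(x,p)$ close to $(\bar x,0)$. We first show that $x=m(p)$. Choose $r>0$ with $\nabla^2_{xx}\mathcal L\succeq-rI$ on $B_\rho\times W$. The argument for (3.3), applied to $\mathcal L$, gives
$$f_0(y)\ge f_0(x)+\langle p,y-x\rangle-\frac r2\|y-x\|^2\quad\text{for all }y\in\Gamma\cap B_\rho.\tag{3.5}$$
Put $d(v):=\varphi(v)+f_0(x)-\langle v,x\rangle\ge0$, and let $v$ minimize $d+\frac1{2r}\|\cdot-p\|^2$ over $\mathbb R^n$. Then $\|v-p\|^2\le2r\,d(p)$, and $d(p)\to\varphi(0)+f_0(\bar x)=0$ as $(x,p)\to(\bar x,0)$. So $v\in V$ when $(x,p)$ is close enough to $(\bar x,0)$. Setting the gradient equal to zero gives $v-p=-r(y-x)$ with $y:=m(v)$. By (3.5),
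$$0\le d(v)=f_0(x)-f_0(y)+\langle v,y-x\rangle\le\langle v-p,y-x\rangle+\frac r2\|y-x\|^2=-\frac r2\|y-x\|^2.$$
Thus $y=x$ and $v=p$, which proves that $x=m(p)$.

Now take any $y\in\Gamma$ close to $\bar x$, so that $u:=p+(y-x)/\kappa\in V$. Since $\nabla\varphi$ is $\kappa$-Lipschitz on $V$, $\nabla\varphi(p)=x$, and $\varphi(p)=\langle p,x\rangle-f_0(x)$, we obtain
$$\begin{aligned}f_0(y)\ge\langle u,y\rangle-\varphi(u)&\ge\langle u,y\rangle-\varphi(p)-\langle x,u-p\rangle-\frac\kappa2\|u-p\|^2\\&=f_0(x)+\langle p,y-x\rangle+\frac1{2\kappa}\|y-x\|^2.\end{aligned}$$
This is (3.1) with $\sigma=1/\kappa$ and a smaller radius. □

The necessary condition follows by differentiating (3.4) along two feasible arcs. The construction of such arcs under CRCQ goes back to Janin [11].

**Theorem 3.4. (necessary condition under MFCQ and CRCQ)** Let $\bar x$ be a tilt-stable local minimizer of (2.1) at which MFCQ and CRCQ hold. Then, for every $\lambda\in\Lambda$,
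$$\langle w,\nabla^2_{xx}\mathcal L(\bar x,\lambda)w\rangle>0\quad\text{for all }w\in(\mathcal K-\mathcal K)\setminus\{0\}.\tag{3.6}$$

*Proof.* Fix $\lambda\in\Lambda$. Given $a\in\mathcal K$, let $J:=\{i\mid\langle\nabla q_i(\bar x),a\rangle=0\}$. The sum $\sum_i\lambda_i\langle\nabla q_i(\bar x),a\rangle=-\langle\nabla f_0(\bar x),a\rangle$ is zero and has nonpositive terms, so $\lambda_i=0$ for $i\notin J$.

By CRCQ and the constant rank theorem, the set $\{x\mid q_i(x)=0,\ i\in J\}$ is a $C^1$ manifold near $\bar x$. Its tangent space at $\bar x$ is $\{w\mid\langle\nabla q_i(\bar x),w\rangle=0,\ i\in J\}$, so it contains an arc $x_a(t)=\bar x+ta+o(t)$. For $i\notin J$ and small $t>0$ we have $q_i(x_a(t))<0$. Therefore $(x_a(t),\lambda,p_a(t))$ is a KKT triple, where
$$p_a(t):=\nabla_x\mathcal L(x_a(t),\lambda)=t\,\nabla^2_{xx}\mathcal L(\bar x,\lambda)a+o(t).$$

Let $w=a-b$ with $a,b\in\mathcal K$. By Theorem 3.3, condition (3.1) holds, and hence so does (3.4). Apply the first inequality in (3.4) to $(x_a(t),p_a(t))$ and $(x_b(t),p_b(t))$, divide by $t^2$, and let $t\downarrow0$. This gives $\sigma\|w\|^2\le\langle w,\nabla^2_{xx}\mathcal L(\bar x,\lambda)w\rangle$. □

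It remains to translate (2.3) and (3.6) into the coderivative language of [15]. The facts required are special cases of a computation for polyhedra by Dontchev and Rockafellar [8], and we verify them directly.

**Proposition 3.5. (coderivative forms of the conditions)** Fix $\lambda\in\Lambda$ and put $H:=\nabla^2_{xx}\mathcal L(\bar x,\lambda)$.

(a) Condition (2.3) is equivalent to
$$\langle w,Hw\rangle+\langle z,\nabla q(\bar x)w\rangle>0\quad\text{for all }w\ne0,\ z\in D^*N_{\mathbb R^s_-}(q(\bar x),\lambda)(\nabla q(\bar x)w).\tag{3.7}$$

(b) Condition (3.6) implies
$$\langle w,Hw\rangle+\langle z,w\rangle>0\quad\text{for all }w\ne0,\ z\in D^*N_{\mathcal K}(0,0)(w).\tag{3.8}$$

*Proof.* Let $P$ be a polyhedral convex cone, and let $(z,-u)$ be a regular normal to $\operatorname{gph}N_P$ at $(a,b)$. The cone $C:=T_P(a)\cap\{b\}^\perp$ has polar $C^\circ=N_P(a)+\mathbb Rb$. For $\alpha\in C$, $\beta\in C^\circ$, and small $t>0$, both $(a+t\alpha,b)$ and $(a,b+t\beta)$ lie in $\operatorname{gph}N_P$. Hence $z\in C^\circ$ and $-u\in C^{\circ\circ}=C$. In particular,
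$$-u\in T_P(a)\cap\{b\}^\perp\quad\text{and}\quad\langle z,u\rangle\ge0.\tag{3.9}$$

For $P=\mathcal K$, (3.9) gives $u\in\mathcal K-\mathcal K$ and $\langle z,u\rangle\ge0$. Both properties pass to limits, which proves (b).

For $P=\mathbb R^s_-$ and $b$ close to $\lambda$, (3.9) gives $\langle z,u\rangle\ge0$ and $u_i=0$ whenever $\lambda_i>0$. Passing to limits shows that (2.3) implies (3.7).

Conversely, take $w$ as in (2.3) and put $u:=\nabla q(\bar x)w$. For $t>0$ let $a^t_i:=0$ if $\lambda_i>0$, and $a^t_i:=q_i(\bar x)-t$ otherwise. Near $(a^t,\lambda)$, the graph of $N_{\mathbb R^s_-}$ coincides with the subspace
$$\{(a,b)\mid a_i=0\text{ if }\lambda_i>0,\ \ b_i=0\text{ if }\lambda_i=0\},$$
to which $(0,-u)$ is orthogonal. Letting $t\downarrow0$ shows that $z=0$ is admissible in (3.7), and (2.3) follows. □

Theorem 3.1 and Proposition 3.5(a) together give Theorems 3.3 and 3.5 of [15] in full, without CRCQ. Theorem 3.4 and Proposition 3.5(b) give Theorem 3.4 of [15].

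## 4. ILLUSTRATIVE EXAMPLES

In the first example the multiplier is not unique, CRCQ fails, and the Hessian of the ordinary Lagrangian is indefinite for every multiplier.

**Example 4.1. (explicit convexification)** Consider at $\bar x=0\in\mathbb R^3$ the program
$$\text{minimize }\ x_3+x_1^2+x_2^2-x_3^2\quad\text{subject to}\quad x_1x_2-x_3\le0,\quad-x_1x_2-x_3\le0.$$
Both constraint gradients equal $(0,0,-1)$ at the origin, and they are linearly independent whenever $(x_1,x_2)\ne0$. Thus MFCQ holds and CRCQ fails. We have $\Lambda=\{\lambda\ge0\mid\lambda_1+\lambda_2=1\}$ and
$$\nabla^2_{xx}\mathcal L_c(0,\lambda)=\begin{bmatrix}2&\theta&0\\ \theta&2&0\\0&0&c-2\end{bmatrix},\qquad\theta:=\lambda_1-\lambda_2\in[-1,1].$$
For $c=3$ all eigenvalues are at least $1$. The proof of Theorem 3.1 therefore gives tilt stability with any Lipschitz constant greater than $1$.

The second example shows that CRCQ cannot be dropped from Theorem 3.4.

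**Example 4.2. (failure of the necessary condition without CRCQ)** Consider at $\bar x=0\in\mathbb R^2$ the program
$$\text{minimize }\ x_2+x_1^2\quad\text{subject to}\quad-x_2\le0,\quad-x_2-2x_1^2\le0.$$
MFCQ holds and $\Gamma$ is the upper half-plane. For small $p$ we have $M_\rho(p)=\{(p_1/2,0)\}$, so $\bar x$ is tilt-stable. However, $\lambda=(0,1)\in\Lambda$ and $w=(1,0)\in\mathcal K$ give $\langle w,\nabla^2_{xx}\mathcal L(0,\lambda)w\rangle=-2$.

## 5. CONCLUDING REMARKS

When multipliers are not unique, the subspace in SSOSC jumps as the support of $\lambda$ changes, and the active set of the tilted solution changes with $p$. The rescaling makes it unnecessary to follow either change. The term added in (3.2) is continuous in $\lambda$ and vanishes exactly on the subspace in (2.3). The function $\mathcal L_c$ is $C^2$ whether or not strict complementarity holds, and it lies below $f_0$ on the feasible set for every $\lambda\ge0$.

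We have not addressed the gap between the sufficient condition (2.3) and the necessary condition (3.6). Complete pointbased characterizations are available under CRCQ [10, Theorem 7.7] and under its relaxed version [5]. Under MFCQ alone, tilt stability is not determined by the first and second derivatives of the data at $\bar x$ [10].

## REFERENCES

[1] M. Benko and R. T. Rockafellar: Variational sufficiency and solution stability in optimization. Preprint, arXiv:2602.18796, 2026.

[2] D. P. Bertsekas: Constrained Optimization and Lagrange Multiplier Methods. Academic Press, New York 1982.

[3] J. F. Bonnans and A. Shapiro: Perturbation Analysis of Optimization Problems. Springer, New York 2000.

[4] N. H. Chieu, L. V. Hien, and T. T. A. Nghia: Characterization of tilt stability via subgradient graphical derivative with applications to nonlinear programming. SIAM J. Optim. *28* (2018), 2246–2273.

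[5] N. H. Chieu, N. T. Q. Trang, and N. T. H. Yen: Tilt stability for nonlinear programs under relaxed constant rank constraint qualification. Preprint, arXiv:2508.06927, 2025.

[6] F. H. Clarke: Optimization and Nonsmooth Analysis. Wiley, New York 1983.

[7] G. Debreu: Definite and semidefinite quadratic forms. Econometrica *20* (1952), 295–300.

[8] A. L. Dontchev and R. T. Rockafellar: Characterizations of strong regularity for variational inequalities over polyhedral convex sets. SIAM J. Optim. *6* (1996), 1087–1105.

[9] D. Drusvyatskiy and A. S. Lewis: Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential. SIAM J. Optim. *23* (2013), 256–267.

[10] H. Gfrerer and B. S. Mordukhovich: Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions. SIAM J. Optim. *25* (2015), 2081–2119.

[11] R. Janin: Directional derivative of the marginal function in nonlinear programming. Math. Programming Stud. *21* (1984), 110–126.

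[12] M. Kojima: Strongly stable stationary solutions in nonlinear programs. In: Analysis and Computation of Fixed Points (S. M. Robinson, ed.), Academic Press, New York 1980, pp. 93–138.

[13] D. Li and X. L. Sun: Local convexification of the Lagrangian function in nonconvex optimization. J. Optim. Theory Appl. *104* (2000), 109–120.

[14] B. S. Mordukhovich and T. T. A. Nghia: Second-order characterizations of tilt stability with applications to nonlinear programming. Math. Programming *149* (2015), 83–104.

[15] B. S. Mordukhovich and J. V. Outrata: Tilt stability in nonlinear programming under Mangasarian–Fromovitz constraint qualification. Kybernetika *49* (2013), 446–464.

[16] R. A. Poliquin and R. T. Rockafellar: Tilt stability of a local minimum. SIAM J. Optim. *8* (1998), 287–299.

[17] R. Polyak and M. Teboulle: Nonlinear rescaling and proximal-like methods in convex optimization. Math. Programming *76* (1997), 265–284.

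[18] D. Ralph and S. Dempe: Directional derivatives of the solution of a parametric nonlinear program. Math. Programming *70* (1995), 159–172.

[19] R. T. Rockafellar: Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality. Math. Programming *198* (2023), 159–194.
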